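# The worst-case order of time discretization in mean-variance portfolio optimization with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first step of an approximation scheme of Kuhn, Parpas and Rustem, which restricts a continuous-time, benchmark relative mean-variance problem to $H$ deterministic rebalancing dates. Prices are geometric Brownian motions, short sales are excluded, and trades carry proportional costs. We construct a two-asset problem in which every choice of dates leaves an error of at least $c/H$. Conversely, if costs are positive and some buy-and-hold strategy strictly exceeds the return target, an explicit choice of dates leaves an error of at most $C/H$. The constant $C$ depends neither on the number of assets nor on the temporal risk weighting, and the covariance matrix may be singular. Under these conditions the worst-case order is therefore exactly $1/H$. In the two-asset problem, trees that use common dates and branch at every node need a number of scenarios exponential in $1/\varepsilon$ to deliver an $\varepsilon$-optimal strategy.

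**Key words.** portfolio optimization, stochastic programming, time discretization, transaction costs, lower bounds

## 1 Introduction

Dynamic portfolio problems with transaction costs can rarely be solved in closed form. Before such a problem is passed to a stochastic programming solver, trading is restricted to finitely many dates, and the returns between these dates are replaced by a scenario tree. Each further date multiplies the size of the tree. It therefore matters how much is lost by the restriction, and whether a careful placement of the dates can reduce the loss.

Kuhn, Parpas and Rustem [18] follow this route for a benchmark relative mean-variance problem. They note that the problem with $H$ dates bounds the continuous-time problem from above, but do not estimate the difference. They then fix the dates, bracket the discrete-time problem between two trees, and improve the trees by threshold accepting. They propose to include the time discretization in this search in later work.

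In the present paper we determine what can be achieved by choosing the dates. For every positive level of transaction costs we construct a two-asset problem in which any $H$ deterministic dates leave an error of at least $c/H$ (Theorem 5.2). We also prove a matching upper bound for all problems with positive costs in which a buy-and-hold strategy strictly exceeds the target (Theorem 3.3). The dates that attain it are quantiles of an explicit measure, and the constant does not grow with the number of assets. No search over deterministic dates can thus improve the worst-case order.

The continuous-time Markowitz problem with one stock and proportional costs was analyzed by Dai, Xu and Zhou [9]. Convergence of discrete approximations under transaction costs is proved by Bayraktar, Dolinskyi and Dolinsky [4] and, for a long-run criterion, by Jelito and Stettner [14]. Kuhn [16] gives convergent bounds for a class of continuous-time stochastic programs. These are qualitative results. The loss from infrequent trading has been quantified without costs by Kuhn and Luenberger [17], and in the limit of vanishing costs by Ekren, Liu and Muhle-Karbe [12].

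Rates are also known for neighboring control problems. Piecewise constant policies for controlled diffusions converge with order $1/4$, and with order one if the data and the value function are smooth [13]. For optimal switching the order $1/2$ holds up to logarithms [6]. The closest results concern optimal stopping, where Bally and Pagès [2] obtain order one for semiconvex rewards and Dupuis and Wang [11] identify the first-order term in a one-dimensional model. One-dimensional singular control can often be reduced to optimal stopping [15], but we know of no such reduction for many assets. To our knowledge, neither a rate nor a lower bound valid for all grids was previously available for the present problem.

Several of our tools are classical. The upper bound uses the fact that a convex and semiconcave function has a Lipschitz gradient [5]. We apply it only in discrete time, so that no regularity of the continuous-time solution is needed. The example is verified through shadow prices [8], and its solution has the running maximum form familiar from monotone control [3, 15]. The error of order $H^{-1/2}$ in recovering a Brownian maximum from $H$ fixed observations goes back to Ritter [19]; see also [1]. To bring this obstruction into the portfolio problem, we prescribe the optimal strategy and solve for a risk weighting that makes it optimal.

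The article is organized as follows. Section 2 states the model, and Section 3 proves the upper bound. Section 4 constructs and solves the two-asset problem, from which Section 5 derives the lower bound. Section 6 discusses scenario trees and path-dependent dates.

## 2 Portfolio problem

There are $N$ assets with prices
$$
\frac{\mathrm dp_n(t)}{p_n(t)}=\mu_n\,\mathrm dt+\mathrm dz_n(t),\qquad p_n(0)=1,\qquad 0\le t\le T,
$$
where the Wiener processes $z_n$ have covariance rates $\sigma_{mn}$. The matrix $(\sigma_{mn})$ may be singular. Let $\gamma$ bound all $|\mu_n|$ and $\sigma_{nn}$, and let $\{\mathcal A^t\}$ be the augmented filtration of the prices. We write $\xi(t,u)$ for the vector of price relatives $p_n(u)/p_n(t)$. The componentwise product is denoted by $\circ$, the $\ell^1$-norm by $|\cdot|$, and the unit vectors by $\mathbf e_n$.

The cost rates $c_b$ and $c_s$ for buying and selling enter only through
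$$
k:=\frac{1-c_s}{1+c_b},\qquad \kappa:=1-k .
$$
Fix an endowment $w^0\ge0$ with $|w^0|=1$. A *strategy* consists of cumulative purchases $b$ and sales $s$. These are adapted, right-continuous, nondecreasing processes in $\mathbb R^N$ that vanish at time $0-$ and satisfy
$$
|b(t)|=k|s(t)|,\qquad w(t):=w^0\circ\xi(0,t)+\int_{[0,t]}\xi(u,t)\circ \mathrm d(b-s)(u)\ \ge 0. \tag{2.1}
$$
As in [18], an asset may be bought and sold at the same time, which disposes of wealth. We denote wealth by $\pi:=|w|$ and turnover by $S:=|s|$. The benchmark is the strategy that never trades, with holdings $w^*$ and wealth $\pi^*$.

Given a probability measure $\alpha$ on $[0,T]$ and a target $q=e^{\varrho T}\,\mathrm E\pi^*(T)$, the continuous-time problem is
$$
\text{minimize}\quad R(\pi):=\int_{[0,T]}\operatorname{Var}\big(\pi(t)-\pi^*(t)\big)\,\alpha(\mathrm dt)\qquad\text{s.t.}\quad \mathrm E\pi(T)\ge q. \tag{$\mathcal P_{\rm c}$}
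$$
We impose two conditions:

**(C1)** $0<\kappa<1$;

**(C2)** some strategy that trades only at time $0$ satisfies $\mathrm E\pi(T)\ge q+\eta$, where $\eta>0$.

A *grid* $\mathcal T$ consists of dates $0=t_1<\dots<t_H\le T$. Problem $\mathcal P(\mathcal T)$ restricts $\mathcal P_{\rm c}$ to *grid strategies*. These trade only at the dates, and the trade at $t_h$ is a function of $p(t_1),\dots,p(t_h)$. We study
$$
\operatorname{err}(\mathcal T):=\inf\mathcal P(\mathcal T)-\inf\mathcal P_{\rm c}\ \ge0 .
$$

Three conventions differ slightly from [18]. We allow a trade at time $0$ in both problems. We impose the target at $T$ in both problems, whereas [18, (3.3c)] imposes it at $t_H$; this makes $\mathcal P(\mathcal T)$ a restriction of $\mathcal P_{\rm c}$. Finally, we allow $t_H=T$, although a trade at $T$ is useless unless $\alpha(\{T\})>0$.

In this section and the next, $C$ denotes constants that depend only on $T$ and $\gamma$.

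**Lemma 2.1.** *Every strategy satisfies $\mathrm E\sup_t\pi(t)^2+\kappa^2\,\mathrm E S(T)^2\le C$.*

*Proof.* By (2.1),
$$
\Pi(t):=\pi(t)+\kappa S(t)=1+\int_0^t\sum_n w_n\,\frac{\mathrm dp_n}{p_n}.
$$
Since $w\ge0$ and $|w|\le\Pi$, the drift of $\Pi$ is at most $\gamma\Pi$ in absolute value, and its variance rate is at most $\gamma\Pi^2$. Localization, Doob's inequality and Gronwall's lemma give $\mathrm E\sup_t\Pi(t)^2\le C$. □

The value of $\mathcal P(\mathcal T)$ would not change if trades could depend on the whole price history. Indeed, replace the trade at each $t_h$ by its conditional expectation given $p(t_1),\dots,p(t_h)$. By independence of returns, this preserves (2.1). Moreover, if $t_h$ is the last date up to time $t$, then $\pi(t)-\pi^*(t)$ is replaced by its conditional expectation given $p(t_1),\dots,p(t_h),p(t)$. Means are unchanged, and variances do not increase.

The net trades $b-s$ with $b,s\ge0$ and $|b|=k|s|$ form a convex cone $\mathcal C$. Cancelling or adding simultaneous purchases and sales shows that $\mathcal C=\{d:|d^+|\le k|d^-|\}$. The portfolios reachable from $w\ge0$ form the set
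$$
\mathcal K(w):=(w+\mathcal C)\cap\mathbb R^N_+ .
$$
Let $\mathcal M$ be the compact set of matrices whose $n$th column lies in $\mathcal K(\mathbf e_n)$ for every $n$. These matrices are nonnegative with column sums at most one, so they do not increase the $\ell^1$-norm.

**Lemma 2.2.** *We have $\mathcal K(w)=\{Mw:M\in\mathcal M\}$ for all $w\ge0$.*

*Proof.* The inclusion $\supset$ holds because $\mathcal C$ is a convex cone. Conversely, let $w+d\in\mathcal K(w)$. If $d=0$, take the identity matrix. Otherwise $0\ne d^-\le w$. Put $v:=d^+/|d^-|$ and $\rho_n:=d_n^-/w_n$, with $0/0:=0$. Then $|v|\le k$, and $v_n=0$ whenever $\rho_n>0$. The columns $\mathbf e_n+\rho_n(v-\mathbf e_n)$ therefore define a matrix $M\in\mathcal M$, and $Mw=w+d$. □

We will twice use the following fact [10, Chapter VI]. An optional process $\Psi^\circ$ is the optional projection of a measurable process $\Psi$ if $\Psi^\circ(\tau)=\mathrm E(\Psi(\tau)\mid\mathcal A^\tau)$ for all stopping times $\tau\le T$. In that case
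$$
\mathrm E\int\Psi\,\mathrm dA=\mathrm E\int\Psi^\circ\,\mathrm dA \tag{2.2}
$$
for every adapted, right-continuous, nondecreasing process $A$ with $\mathrm E\int|\Psi|\,\mathrm dA<\infty$.

## 3 Time discretization

Throughout this section we fix a grid with $t_H=T$ and set
$$
\delta:=\max_{h<H}\ \Big[t_{h+1}-t_h+\alpha\big((t_h,t_{h+1})\big)\Big].
$$
We will show that trading between the dates gains only $O(\delta)$ per unit of turnover. Lemma 2.1 then bounds the total gain.

To make dynamic programming applicable, fix $\lambda\ge0$ and a bounded Borel function $m$ on $[0,T]$, and put $L:=1+\lambda+\sup|m|$. A state $x=(w,w^*)\in\mathbb R^{2N}_+$ lists the holdings of the investor and of the benchmark. We write $x\circ\xi:=(w\circ\xi,w^*\circ\xi)$ and define
$$
\ell(t,x):=\Big(\sum_n(w_n-w_n^*)-m(t)\Big)^2,\qquad
J:=\mathrm E\Big(\int_{[0,T]}\ell(t,x(t))\,\alpha(\mathrm dt)-\lambda\pi(T)\Big).
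$$
The value functions after and before trading are
$$
\begin{aligned}
V_H(x)&:=\alpha(\{T\})\,\ell(T,x)-\lambda\textstyle\sum_n w_n,\\
U_h(x)&:=\min_{M\in\mathcal M}V_h(Mw,w^*),\\
V_h(x)&:=\mathrm E\Big(\int_{[t_h,t_{h+1})}\ell\big(t,x\circ\xi(t_h,t)\big)\,\alpha(\mathrm dt)+U_{h+1}\big(x\circ\xi(t_h,t_{h+1})\big)\Big),\quad h<H.
\end{aligned}
$$

**Lemma 3.1.** *Each $U_h$ is convex and continuously differentiable on $\mathbb R_+^{2N}$. Its partial derivatives satisfy*
$$
|\partial_iU_h(x)|\le C(L+|x|),\qquad |\partial_iU_h(x)-\partial_iU_h(x')|\le C|x-x'| .
$$

*Proof.* Say that a function $f$ has *size* $K$ if it is convex and
$$
f(x+d)+f(x-d)-2f(x)\le2K|d|^2,\qquad |f(x)-f(x')|\le K(2L+|x|+|x'|)\,|x-x'|
$$
whenever the arguments lie in the orthant. Sizes add. The functions $\ell(t,\cdot)$ and $-\lambda\sum_nw_n$ have size one.

Minimization over $\mathcal M$ preserves size. It preserves convexity by Lemma 2.2, since $\mathcal K$ has a convex graph. For the two inequalities, use the matrix that is optimal at one point also at the other points, and recall that it does not increase the norm.

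For $\xi=\xi(t,u)$, all the moments $\mathrm E\xi_n$ and $\mathrm E\xi_j\xi_n$ are at most $e^{3\gamma(u-t)}$. Passing from $f$ to $\mathrm Ef(\,\cdot\circ\xi)$ therefore multiplies the size by at most this factor. By backward induction, all $U_h$ and $V_h$ have size $K=2e^{3\gamma T}$.

A mollification of $U_h$ inside the orthant has a positive semidefinite Hessian whose diagonal entries are at most $2K$. All entries are then at most $2K$ in absolute value. In the limit we find that $U_h$ has $2K$-Lipschitz partial derivatives in the interior, and these extend continuously to the boundary. Their growth bound follows from the second inequality above. □

In particular, measurable minimizers exist, and they define a grid strategy with $J=U_1(w^0,w^0)$.

From now on $\partial_n$ denotes differentiation with respect to $w_n$. For $u\in(t_h,t_{h+1})$, the marginal cost of a dollar placed in asset $n$ at time $u$ is
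$$
g_n(u,x):=\mathrm E\Big(\int_{[u,t_{h+1})}\xi_n(u,t)\,\partial_n\ell\big(t,x\circ\xi(u,t)\big)\,\alpha(\mathrm dt)+\xi_n(u,t_{h+1})\,\partial_nU_{h+1}\big(x\circ\xi(u,t_{h+1})\big)\Big). \tag{3.1}
$$

**Lemma 3.2.** *For all assets $j$ and $n$, not necessarily distinct,*
$$
k\,g_n(u,x)-g_j(u,x)\ge-C\delta\,(L+|x|).
$$

*Proof.* Write $U=U_{h+1}$ and $\xi=\xi(u,t_{h+1})$. For $w>0$ and small $\varepsilon>0$, the point $w'=w+\varepsilon(k\mathbf e_n-\mathbf e_j)$ satisfies $\mathcal K(w')\subset\mathcal K(w)$. Hence $U(w',w^*)\ge U(w,w^*)$, and by continuity
$$
k\,\partial_nU-\partial_jU\ge0\quad\text{on }\mathbb R^{2N}_+ .
$$
It thus suffices to show that $g_n(u,x)$ differs from $\mathrm E\,\partial_nU(x\circ\xi)$ by at most $C\delta(L+|x|)$.

The integral in (3.1) obeys this bound because $\alpha([u,t_{h+1}))\le\delta$. The remaining difference is
$$
(\mathrm E\xi_n-1)\,\partial_nU(x)+\mathrm E\Big((\xi_n-1)\big(\partial_nU(x\circ\xi)-\partial_nU(x)\big)\Big).
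$$
For every asset $i$ we have $|\mathrm E\xi_i-1|\le C\delta$ and $\mathrm E(\xi_i-1)^2\le C\delta$. By Lemma 3.1, the first term is at most $C\delta(L+|x|)$ in absolute value, and the second is at most
$$
C\sum_i(w_i+w_i^*)\,\mathrm E\big(|\xi_n-1|\,|\xi_i-1|\big)\le C\delta|x| . \qquad\square
$$

We can now state the main result of this section.

**Theorem 3.3.** *Assume (C1) and (C2). Every grid with $t_H=T$ satisfies*
$$
\operatorname{err}(\mathcal T)\le C\Big(1+\frac1\eta\Big)\frac{\delta}{\kappa},
$$
*where $C$ depends only on $T$ and $\gamma$. For every $H\ge2$ there is such a grid with at most $H$ dates and $\delta\le(T+1)/(H-1)$.*

*Proof.* Problem $\mathcal P(\mathcal T)$ is convex, and (C2) is Slater's condition for it. Hence there is $\lambda\ge0$ such that
$$
\inf\mathcal P(\mathcal T)\le R(\pi)-\lambda\big(\mathrm E\pi(T)-q\big) \tag{3.2}
$$
for all grid strategies. Inserting the strategy from (C2) and using Lemma 2.1 gives $\lambda\le C/\eta$.

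Now fix a strategy feasible in $\mathcal P_{\rm c}$, with state process $x(t)$, and choose $m(t):=\mathrm E(\pi(t)-\pi^*(t))$. Then $L\le C(1+1/\eta)$, and this strategy has $J=R(\pi)-\lambda\mathrm E\pi(T)$. We compare $J$ with $U_1(w^0,w^0)$.

Let $x^h(t):=x(t_h)\circ\xi(t_h,t)$ be the state that results if trading stops after $t_h$. The investor's components of $x(t)-x^h(t)$ equal $\int_{(t_h,t]}\xi(u,t)\circ\mathrm d(b-s)(u)$, and the benchmark's components vanish. Convexity and Fubini's theorem yield
$$
\begin{aligned}
&\int_{[t_h,t_{h+1})}\ell(t,x(t))\,\alpha(\mathrm dt)+U_{h+1}(x(t_{h+1}-))\\
&\quad\ge\int_{[t_h,t_{h+1})}\ell(t,x^h(t))\,\alpha(\mathrm dt)+U_{h+1}(x^h(t_{h+1}))+\sum_n\int_{(t_h,t_{h+1})}\Psi_n\,\mathrm d(b_n-s_n),
\end{aligned}
$$
where $\Psi_n(u)$ is the random variable inside the expectation in (3.1), evaluated at $x=x^h(u)$.

The variables $\sup_u|\Psi_n(u)|$ and $S(T)$ are square integrable. By the strong Markov property, the optional projection of $\Psi_n$ is $g_n(u,x^h(u))$. Furthermore, (2.1) implies
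$$
\sum_ng_n\,\mathrm d(b_n-s_n)\ge\big(k\min_ng_n-\max_jg_j\big)\,\mathrm dS .
$$
By (2.2) and Lemma 3.2, the expectation of the right hand side of the preceding convexity inequality is therefore at least
$$
\mathrm EV_h(x(t_h))-C\delta\,\mathrm E\int_{(t_h,t_{h+1})}\big(L+|x^h(u)|\big)\,\mathrm dS(u).
$$
At each date, Lemma 2.2 gives $V_h(x(t_h))\ge U_h(x(t_h-))$. Summing over $h$, we obtain
$$
J\ge U_1(w^0,w^0)-C\delta\,\mathrm E\big((L+\Theta)S(T)\big),\qquad\Theta:=\max_{h<H}\ \sup_{t_h\le u\le t_{h+1}}|x^h(u)| .
$$

To bound $\Theta$, put $\Theta_h:=\sup_{t_h\le u\le t_{h+1}}|x^h(u)-x(t_h)|$. Independence of returns and the inequalities of Minkowski and Doob give $\mathrm E\Theta_h^2\le C(t_{h+1}-t_h)\,\mathrm E|x(t_h)|^2$. Since
$$
\Theta^2\le2\sup_t|x(t)|^2+2\sum_h\Theta_h^2,
$$
Lemma 2.1 shows that $\mathrm E\Theta^2\le C$. The same lemma and the Cauchy–Schwarz inequality now give
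$$
U_1(w^0,w^0)\le J+CL\delta/\kappa .
$$

Apply (3.2) to the grid strategy that attains $U_1(w^0,w^0)$. A variance is at most the mean square deviation from any constant, so
$$
\inf\mathcal P(\mathcal T)\le U_1(w^0,w^0)+\lambda q\le J+\lambda q+CL\delta/\kappa\le R(\pi)+CL\delta/\kappa .
$$
Minimizing over the strategies feasible in $\mathcal P_{\rm c}$ proves the error bound.

For the last assertion, let $t_h$ be the smallest $t$ with $t+\alpha([0,t])\ge(h-1)(T+1)/(H-1)$, and discard repeated dates. □

If $\alpha$ has a bounded density or is concentrated at $T$, equidistant dates already give $\delta=O(1/H)$. The theorem also converts any lower bound on $\inf\mathcal P(\mathcal T)$ into a lower bound on $\inf\mathcal P_{\rm c}$.

## 4 A problem with a prescribed solution

From now on $c$, $C$ and $C_1$ denote positive absolute constants. Fix $\kappa\in(0,1)$, let $z$ be a standard Wiener process, and consider
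$$
N=2,\qquad T=2,\qquad p_1(t)=e^{-rt},\qquad p_2(t)=e^{z(t)-t/2},\qquad w^0=(1,0).
$$
The benchmark is deterministic, and the stock has excess return $r$. The parameters $\alpha$, $q$ and $r$ are chosen below.

Under the measure $\mathrm dQ=p_2(2)\,\mathrm dP$, the process $B(t):=z(t)-t$ is a standard Wiener process. For $t\le1$ put
$$
B^*(t):=\max\Big\{1,\ \max_{u\le t}B(u)\Big\},\qquad X(t):=B^*(t)-B(t).
$$
Under $Q$, the process $X$ is a reflected Wiener process started at $1$.

The *reference strategy* converts the whole endowment into $k$ shares of the stock at time $0$. Afterwards it holds
$$
\bar y(t):=k\,e^{1-B^*(t\wedge1)}
$$
shares and nothing else. Surplus shares are disposed of through $\mathrm ds_2=-p_2\,\mathrm d\bar y/\kappa$ and $\mathrm db_2=k\,\mathrm ds_2$, which happens only when $X=0$. It is well known that mean-variance investors may wish to give up wealth in good states [7]. The wealth of this strategy is
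$$
\bar\pi(t)=k\,e^{1+t/2-X(t)},\qquad t\le1. \tag{4.1}
$$
We choose $\varrho$ so that $q=\mathrm E\bar\pi(2)$. Then $q<k$, while keeping all $k$ shares yields expected wealth $k$. Hence (C2) holds.

Next, we construct a risk weighting under which the reference strategy is optimal. For $t\le1$ set
$$
\nu(t):=\mathrm Ee^{-X(t)},\qquad G(t):=e^{-X(t)}-\nu(t).
$$
Since $\mathrm E\bar\pi(t)\le k$, formula (4.1) gives $0<\nu\le1/e$. With a standard normal variable $\mathcal N$, define
$$
f(\tau,x):=\mathrm Ee^{-|x+\sqrt\tau\mathcal N|},\qquad j(\tau):=-\frac{\partial f}{\partial\tau}(\tau,0)=\frac{\mathrm E\big(|\mathcal N|e^{-\sqrt\tau|\mathcal N|}\big)}{2\sqrt\tau}.
$$
Then $c\le j(\tau)\sqrt\tau\le1/2$ on $(0,1]$. If $\varphi_\tau$ is the centered normal density with variance $\tau>0$, then for $x>0$
$$
0<-f_x(\tau,x)=\int_0^\infty e^{-v}\big(\varphi_\tau(v-x)-\varphi_\tau(v+x)\big)\,\mathrm dv\le\min\{1,x/\sqrt\tau\}, \tag{4.2}
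$$
and $f_x(\tau,0)=0$.

**Lemma 4.1.** *There is a Borel function $a$ on $[0,1)$ with $0<a(t)\le C(1-t)^{-1/2}$ and*
$$
(1-\nu(t))\,a(t)=j(1-t)+\int_t^1j(u-t)\,a(u)\,\mathrm du. \tag{4.3}
$$

*Proof.* Divide by $1-\nu(t)\ge1/2$ and iterate the equation. The free term is positive and at most $(1-t)^{-1/2}$. The kernel is positive and at most $(u-t)^{-1/2}$. By the beta integral, the term of index $i\ge0$ in the Neumann series is positive and at most
$$
\frac{\Gamma(1/2)^{i+1}}{\Gamma((i+1)/2)}\,(1-t)^{(i-1)/2}.
$$
The series converges to a solution with the stated bound. □

Let $\chi$ be the finite measure with density $a$ on $[0,1)$, a unit mass at $1$, and no mass on $(1,2]$. We define
$$
\alpha(\mathrm dt):=\frac{e^{-t/2}\chi(\mathrm dt)}{\chi_0},\qquad\chi_0:=\int e^{-t/2}\chi(\mathrm dt).
$$
This measure depends on neither $\kappa$ nor $r$. Put $\lambda:=1-\nu(1)>1/2$. For $t\in[0,1]$ and $x\ge0$ let
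$$
F(t,x):=\lambda-\int_{[t,1]}\big(f(u-t,x)-\nu(u)\big)\,\chi(\mathrm du).
$$
This will be the marginal value of the stock when $X(t)=x$. Equation (4.3) makes it vanish where the reference strategy disposes of shares.

**Lemma 4.2.** *The function $F$ is bounded and nonnegative, and $F(t,0)=0$. For every $x_0>0$ it is bounded away from zero on $[0,1]\times[x_0,\infty)$. For $t<1$ the derivative $F_x$ is uniformly bounded and satisfies*
$$
0\le F_x(t,x)\le C_1\,a(t)\min\{1,x\}.
$$

*Proof.* Substitute $f(u-t,0)=1-\int_t^uj(u-v)\,\mathrm dv$ into the definition of $F$. Fubini's theorem and (4.3) give
$$
F(t,0)=-\int_t^1(1-\nu(u))\,a(u)\,\mathrm du+\int_t^1\int_{(v,1]}j(u-v)\,\chi(\mathrm du)\,\mathrm dv=0 .
$$
Consequently,
$$
F(t,x)=\int_{[t,1]}\big(f(u-t,0)-f(u-t,x)\big)\,\chi(\mathrm du)\ \ge\ f(1-t,0)-f(1-t,x).
$$
The last expression is continuous in $t$, increasing in $x$, and positive for $x>0$. This proves the lower bounds on $F$. Both $F$ and $F_x$ are at most $\chi([0,1])$. Finally, (4.2) implies $-f_x(\tau,x)\le C_1\,j(\tau)\min\{1,x\}$ for $\tau\le1$. Integrate this inequality against $\chi$ and use (4.3). □

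We must also rule out gains from moving money back into asset 1. This requires a compatible marginal value for that asset.

**Lemma 4.3.** *There is $r_0(\kappa)$ such that the following holds for all $r\ge r_0(\kappa)$. There exist bounded optional processes $Z_1,Z_2$ and nonnegative random measures $\psi_1,\psi_2$ of bounded mass, with $\psi_2=0$, such that:*

*(i) $0\le kZ_2\le Z_1\le Z_2$ and $Z_1(0)=kZ_2(0)$;*

*(ii) $Z_2(t)=0$ whenever $t\le1$ and $X(t)=0$;*

*(iii) for $n=1,2$, the process $p_nZ_n$ is the optional projection under $P$ of*
$$
\Psi_n(t):=\lambda p_n(2)-\int_{[t,2]}G\,p_n\,\mathrm d\chi+\psi_n([t,2]).
$$

*Proof.* Set $Z_2(t):=F(t,X(t))$ on $[0,1]$ and $Z_2:=\lambda$ on $(1,2]$. Then (ii) holds by Lemma 4.2. By the strong Markov property of $X$, the process $Z_2$ is the optional projection under $Q$ of $\lambda-\int_{[t,2]}G\,\mathrm d\chi$. Since $p_2$ is the density process of $Q$, Bayes' rule gives (iii) for $n=2$.

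The function $f$ solves the heat equation with $f_x(\tau,0)=0$. For fixed $u$, Itô's formula therefore gives $\mathrm df(u-t,X(t))=-f_x(u-t,X(t))\,\mathrm dB(t)$. Integrating over $u$ by the stochastic Fubini theorem, we obtain on $[0,1]$
$$
\mathrm dZ_2=Ga\,\mathrm dt-F_x\,\mathrm dB=(Ga+F_x)\,\mathrm dt-F_x\,\mathrm dz .
$$

On $[0,1]$ we take $Z_1:=\theta Z_2$, where $\theta$ is a deterministic, absolutely continuous function with
$$
\theta(0)=k,\qquad\theta(1)=1-\kappa/2,\qquad k\le\theta\le1-\kappa/4 . \tag{4.4}
$$
On $(1,2]$ we take $Z_1(t):=\lambda k^{2-t}$. Then (i) holds. On $[0,1]$ we have
$$
\mathrm d(p_1Z_1)=p_1(Ga-\Delta)\,\mathrm dt-p_1\theta F_x\,\mathrm dz,\qquad
\Delta:=(r\theta-\theta')F+(1-\theta)Ga-\theta F_x . \tag{4.5}
$$

We now choose $\theta$ and $r_0$ so that $\Delta\ge0$. Let $x_0:=\min\{1/8,\ \kappa/(8C_1)\}$. If $X\le x_0$, then $G\ge e^{-1/8}-e^{-1}>1/2$, and Lemma 4.2 gives
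$$
(1-\theta)Ga-\theta F_x\ge(\kappa/8-C_1x_0)\,a\ge0 .
$$
If $X\ge x_0$, the same expression is at least $-(1+C_1)a$, while $F$ is bounded away from zero. By Lemma 4.1 there is thus a constant $K>0$, depending only on $\kappa$, such that $\Delta\ge0$ whenever
$$
r\theta(t)-\theta'(t)\ge K(1-t)^{-1/2}. \tag{4.6}
$$
Choose $\varepsilon\in(0,1/2]$ with $2K\sqrt\varepsilon\le\kappa/4$. Put $\theta(t):=1-\kappa/2+2K\sqrt{1-t}$ on $[1-\varepsilon,1]$, and interpolate linearly from $\theta(0)=k$ on $[0,1-\varepsilon]$. Then (4.4) holds. The slope of the linear part is at most $2$, so (4.6) holds for
$$
r\ge r_0(\kappa):=(2+K/\sqrt\varepsilon)/k .
$$

It remains to define $\psi_1$. On $[0,1)$ it has density $p_1\Delta$. On $(1,2]$ it has density $-(p_1Z_1)'$, which is nonnegative because $r\ge\log(1/k)$. At $1$ it has mass
$$
p_1(1)\big(Z_1(1)-k\lambda+G(1)\big)=p_1(1)\,\kappa\big(\lambda-Z_2(1)/2\big)\ge0 .
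$$
Here we used $G(1)=\lambda-Z_2(1)$ and $Z_2(1)=1-e^{-X(1)}\le1$. The total mass is bounded because $a$ and $\theta'$ are integrable. By (4.5) and these definitions,
$$
p_1(t)Z_1(t)-\Psi_1(t)=\int_{t\wedge1}^1p_1\theta F_x\,\mathrm dz .
$$
The integrand is bounded, so optional stopping proves (iii) for $n=1$. □

**Proposition 4.4.** *Let $r\ge r_0(\kappa)$. Every strategy feasible in $\mathcal P_{\rm c}$ satisfies*
$$
R(\pi)-R(\bar\pi)\ \ge\ \int\operatorname{Var}\big(\pi(t)-\bar\pi(t)\big)\,\alpha(\mathrm dt). \tag{4.7}
$$
*In particular, the reference strategy is optimal. Equality holds if $\mathrm E\pi(2)=q$ and the strategy makes the reference trade at time $0$, never holds asset 1 again, and afterwards trades only at times $t\le1$ with $X(t)=0$.*

*Proof.* The share holdings $y_n:=w_n/p_n$ satisfy $\mathrm dy_n=\mathrm d(b_n-s_n)/p_n$. Fubini's theorem gives
$$
\lambda w_n(2)-\int Gw_n\,\mathrm d\chi+\int y_n\,\mathrm d\psi_n=w_n^0\Psi_n(0)+\int_{[0,2]}\Psi_n\,\mathrm dy_n .
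$$
All terms are integrable, since $S(2)$ is square integrable and the suprema of $|\Psi_n|$, $p_n$ and $1/p_n$ have moments of all orders. Taking expectations and using (2.2), we find
$$
\mathrm E\Big(\lambda\pi(2)-\int G\pi\,\mathrm d\chi\Big)=Z_1(0)+\mathrm E\sum_n\int_{[0,2]}Z_n\,\mathrm d(b_n-s_n)-\mathrm E\int y_1\,\mathrm d\psi_1 .
$$
By Lemma 4.3(i), we have $\sum_nZ_n\,\mathrm d(b_n-s_n)\le(kZ_2-Z_1)\,\mathrm dS\le0$. The right hand side is thus at most $Z_1(0)$. By parts (i) and (ii) of that lemma, it equals $Z_1(0)$ for the strategies described in the last assertion, which include the reference strategy. Hence
$$
\mathrm E\int G(\pi-\bar\pi)\,\mathrm d\chi\ \ge\ \lambda\big(\mathrm E\pi(2)-q\big)\ \ge0,
$$
with equality throughout for those strategies.

By (4.1), $\bar\pi(t)-\mathrm E\bar\pi(t)=ke^{1+t/2}G(t)$. As the benchmark is deterministic, expanding the variance gives
$$
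R(\pi)-R(\bar\pi)=\frac{2ke}{\chi_0}\,\mathrm E\int G(\pi-\bar\pi)\,\mathrm d\chi+\int\operatorname{Var}(\pi-\bar\pi)\,\mathrm d\alpha .
$$
Both claims follow. □

## 5 Lower bound

By (4.7), a nearly optimal strategy must reproduce $\bar\pi(1)$ up to an additive constant. This variable depends on the maximum of $B$, which the prices on a grid do not reveal.

**Lemma 5.1.** *Let $\mathcal T$ be a grid with $H$ dates, and let $\hat\pi$ be any measurable function of $B(1)$ and the values $B(t)$, $t\in\mathcal T\cap[0,1]$. Then*
$$
\mathrm E\big(\bar\pi(1)-\hat\pi\big)^2\ge ck^2/H .
$$

*Proof.* The dates divide $[1/3,2/3]$ into at most $H$ intervals. Let $I=[u,u']$ be one of them, put $\varepsilon:=\sqrt{u'-u}$, and consider the events
$$
\begin{aligned}
A^-&:=\Big\{\max_{t\le u}B(t)\le B(u)+\varepsilon,\quad 1\le B(u)\le2\Big\},\\
A^0&:=\big\{-\varepsilon\le B(u')-B(u)\le0\big\},\\
A^+&:=\Big\{\max_{u'\le t\le1}B(t)\le B(u')+\varepsilon,\quad-2\le B(1)-B(u')\le-1\Big\}.
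\end{aligned}
$$
They are independent under $Q$, and $Q(A^0)\ge c$. By time reversal and the reflection principle, each of $Q(A^-)$ and $Q(A^+)$ has the form
$$
\int_{-2}^{-1}\big(\varphi_\tau(v)-\varphi_\tau(v-2\varepsilon)\big)\,\mathrm dv\ \ge\ c\,\varepsilon,\qquad\tau\in[1/3,2/3].
$$
The intersection $A_I$ of the three events therefore satisfies $Q(A_I)\ge c\varepsilon^2$.

Condition on the path of $B$ on $[0,1]\setminus(u,u')$, which determines both $A_I$ and $\hat\pi$. Set
$$
Y:=\frac{\max_IB-B(u)}{\varepsilon},\qquad d:=\frac{B(u')-B(u)}{\varepsilon}.
$$
On $A_I$ we have $d\in[-1,0]$. By the law of the maximum of a Brownian bridge, the conditional probability of $\{Y>v\}$ is $e^{-2v(v-d)}$ for $v\ge0$. The conditional density of $Y$ is thus at least $c$ on $(1,2)$.

On the event $A_I':=A_I\cap\{1<Y<2\}$, the maximum of $B$ over $[0,1]$ exceeds $1$ and is attained only in the interior of $I$. The events $A_I'$ are therefore disjoint. On $A'_I$, formula (4.1) reads
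$$
\bar\pi(1)=k\exp\big(3/2+B(1)-B(u)-\varepsilon Y\big).
$$
As a function of $Y\in(1,2)$, this has slope at most $-ck\varepsilon$. Its squared distance from any constant, integrated over $(1,2)$, is then at least $(ck\varepsilon)^2/12$.

Finally, $B(1)\le1$ on $A_I$. The density of $P$ with respect to $Q$ on $\mathcal A^1$, which is $e^{-B(1)-1/2}$, is thus at least $e^{-3/2}$ there. Combining these estimates gives
$$
\mathrm E\big((\bar\pi(1)-\hat\pi)^2\,1_{A_I'}\big)\ge ck^2\varepsilon^2\,Q(A_I)\ge ck^2(u'-u)^2 .
$$
The lengths of the intervals sum to $1/3$, so their squares sum to at least $1/(9H)$. Summation over $I$ completes the proof. □

These preparations lead to our main result.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For every $\kappa\in(0,1)$ and $r\ge r_0(\kappa)$, the two-asset problem of Section 4 satisfies (C1) and (C2), and every grid $\mathcal T$ with $H$ dates satisfies*
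$$
\operatorname{err}(\mathcal T)\ \ge\ \frac{c\,(1-\kappa)^2}{H}.
$$
*For fixed $\kappa$ and $r$, the infimum of the error over all grids with at most $H$ dates is therefore of exact order $1/H$.*

*Proof.* Conditions (C1) and (C2) were checked in Section 4. For a feasible grid strategy, $\pi(1)$ is a function of $B(1)$ and the values of $B$ at the dates in $[0,1]$. Lemma 5.1 thus applies to $\hat\pi:=\pi(1)-\mathrm E(\pi(1)-\bar\pi(1))$. By Proposition 4.4,
$$
R(\pi)-\inf\mathcal P_{\rm c}\ \ge\ \alpha(\{1\})\operatorname{Var}\big(\pi(1)-\bar\pi(1)\big)\ \ge\ \alpha(\{1\})\,\frac{ck^2}{H},
$$
and $\alpha(\{1\})$ is a positive absolute constant. The matching upper bound is Theorem 3.3. □

## 6 Consequences for scenario trees

In the scheme of [18], all nodes of a stage share one date. Moreover, each nonterminal node of an upper bounding tree has at least two successors, since the successors are the vertices of a simplicial partition. A tree with these two properties and $H$ stages has at least $2^{H-1}$ scenarios. Theorem 5.2 and the observation after Lemma 2.1 give the following result.

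**Corollary 6.1.** *Consider the problem of Theorem 5.2 and a tree with $n$ scenarios whose stages correspond to the dates of a grid. Assume that every nonterminal node has at least two successors. Then every feasible strategy that trades only at these dates satisfies*
$$
R(\pi)-\inf\mathcal P_{\rm c}\ \ge\ \frac{c\,(1-\kappa)^2}{1+\log_2n}.
$$

This holds however the dates and partitions are selected, and however the solution on the tree is converted into a strategy. In particular, it limits every threshold accepting search over such trees.

The assumption that the dates are deterministic cannot be removed from Theorem 5.2.

**Proposition 6.2.** *In the problem of Theorem 5.2, for every $H\ge2$ there is a feasible strategy that trades at no more than $H$ stopping times and satisfies $R(\pi)-\inf\mathcal P_{\rm c}\le C/H^2$.*

*Proof.* Put $\varepsilon:=k/(H-1)$. For $\vartheta\in(0,1)$, make the reference trade at time $0$, and then dispose of shares so as to hold
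$$
y^\vartheta(t):=k-\varepsilon\Big\lfloor\frac{k-\bar y(t)}{\varepsilon}+\vartheta\Big\rfloor\ \ge0 .
$$
This takes at most $H-1$ further trades, all at times $t\le1$ with $X(t)=0$. We have $|y^\vartheta-\bar y|\le\varepsilon$ and $\int_0^1y^\vartheta\,\mathrm d\vartheta=\bar y$.

Expected terminal wealth is continuous in $\vartheta\in(0,1)$, because $\bar y(1)$ has no atom below $k$. Its average over $\vartheta$ is $q$, so it equals $q$ for some $\vartheta$. For this value (4.7) is an equality, and its right hand side is at most $\varepsilon^2\max_{t\le1}\mathrm Ep_2(t)^2\le C/H^2$. □

Theorem 5.2 is a worst-case statement. The example uses a specially constructed risk weighting, a large excess return, and the disposal of wealth that the model permits. Other problems may converge faster, and we do not know whether the order $1/H$ is also sharp when only terminal variance is penalized. Nor do we claim that the factor $1/\kappa$ in Theorem 3.3 is optimal. Proposition 6.2 suggests that a search over scenario trees should allow the dates to depend on the price path.
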